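# WHEN EVERY MALICIOUS UPDATE HELPS: SHARP RATES FOR VALIDATED DELAYED CORRECTIONS IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The federated method RaP validates both fresh client updates and gradient sums accumulated over epochs of mean length $\tau$. We ask how much Byzantine clients can slow it down when validation is perfect, so that no accepted update increases the true loss. They can use small descent steps to turn the gradient until the delayed honest information is rejected. For condition number $\kappa$, we determine the worst-case number of epochs per constant-factor reduction of the error. It is $\Theta(\kappa\tau)$ for epochs of fixed length and $\Theta(\kappa\tau/\log\tau)$ for announced geometric lengths. If the geometric length is kept secret, it falls to

$$\Theta\Big(\kappa+\frac{\sqrt{\kappa\tau}}{\log(e+\tau/\kappa)}\Big).$$

Accumulation is essential: with the first gradient of the epoch in place of the sum, secrecy gives only $\Theta(\kappa\sqrt\tau)$. For convex problems with noisy gradients and inexact validation, secrecy also improves the known communication bound for RaP. The upper bounds allow arbitrary heterogeneity and arbitrary client selection.

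## 1 INTRODUCTION

In Byzantine-robust federated learning (Blanchard et al., 2017), a server works with $M$ clients. An unknown set $\mathcal G$ of $G\ge1$ clients is honest, and the other $B=M-G$ send arbitrary messages. The goal is

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1G\sum_{m\in\mathcal G}f_m(x)\Big].\tag{1}$$

Under partial participation, only $C$ clients upload in each round. RaP (Anonymous, 2027) compensates by having every client sum its gradients over an epoch of mean length $\tau=M/C$. These sums, called *surrogates*, are uploaded when the epoch ends. The server weights fresh updates and stored surrogates by minimizing a trusted trial function. Both sources are validated because either can be corrupted.

Validating both creates an interaction between them. A surrogate is computed along the past trajectory but judged at the current point, and fresh updates determine that point. This suggests our question:

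> Can Byzantine clients, using only updates that decrease the true loss, make the server reject the honest surrogates? If so, how much time do they gain?

They can. For a quadratic loss, an exact search is an orthogonal projection in the Hessian metric. Turning the error vector by an angle $\phi$ reduces the loss by a fraction of order $\phi^2$. A fixed turn spread over $H$ rounds therefore concedes only $O(1/H)$ of the progress that the same turn would make in one round. An attacker who knows when the epoch ends can complete such a turn just before the surrogates arrive.

The answer changes when the end of the epoch is hidden. The component of the current gradient along the accumulated sum is essentially the growth rate of that sum. To make the sum useless at every possible stopping time, the attacker must keep it short. This requires carrying the model around the minimizer, which concedes much more progress.

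**Our contributions.**

- We prove matching upper and lower bounds for the four protocols in Table 1. With secret epochs and accumulated sums, the delay costs only a constant factor in epochs whenever $\tau\le\kappa$.
- We show that one Byzantine client per cohort suffices for the attacks when heterogeneity is large. They therefore also apply under uniform selection.
- In the convex stochastic setting, we improve the optimization term of RaP's communication bound by a factor $\sqrt{M/C}$ and its noise term by a factor $GM/C$. The guarantee holds even if no honest client is ever selected.

Table 1: Order $\mathcal K$ of the worst-case number of epochs per constant-factor error reduction (Theorem 3.4). An epoch costs at most $2M$ uploads on average.

| Protocol | Epoch length | Honest surrogate | $\mathcal K$ |
|---|---|---|---|
| Fixed | $\tau$ | sum | $\kappa\tau$ |
| Announced | geometric, known at the start | sum | $\kappa\tau/\log\tau$ |
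| Snapshot | geometric, secret | first gradient of the epoch | $\kappa\sqrt\tau$ |
| Secret | geometric, secret | sum | $\kappa+\sqrt{\kappa\tau}/\log(e+\tau/\kappa)$ |

## 2 RELATED WORK

**Trial functions.** Zeno (Xie et al., 2019) scores updates on trusted data, and Zeno++ (Xie et al., 2020) does so for stale updates. Tupitsa et al. (2024) and Molodtsov et al. (2026) minimize a trusted loss over aggregation weights. The closest work is RaP (Anonymous, 2027), whose update rule we study. Its analysis obtains all descent from an honest fresh gradient in every round. The surrogate is treated as an error term, with a mixing weight of order $\tau^{-3}$ or less. In our analysis, the surrogate is what guarantees convergence.

**Partial participation.** Allouah et al. (2024), Malinovsky et al. (2024) and Otsuka et al. (2026) give guarantees without trusted data. They assume random sampling, an honest majority and bounded heterogeneity, so their rates are not directly comparable with ours. Otsuka et al. leave attacks aimed at their delayed information to future work. Pang et al. (2021) use harmless-looking updates to prepare a model for a later poisoned batch. We know of no earlier matching bounds for the slowdown caused by validated updates, or for the value of hiding the epoch length.

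**Delays and exact searches.** Without attackers, gradient descent with delay $\tau$ on quadratics needs $O(\kappa\tau)$ rounds, or $O(\kappa)$ epochs, per constant-factor reduction (Arjevani et al., 2020). Order $\kappa$ is also the worst case for steepest descent with exact line search (Akaike, 1959; de Klerk et al., 2017). Our attacks build on its classical zigzag.

We borrow three further ideas. Turning a vector almost without loss by many projections is the quantum Zeno mechanism (Aharonov & Vardi, 1980), also used for products of projections (Kopecká & Müller, 2014). Bounding gradient drift by the decrease in exact searches appears in Hong et al. (2017). Telescoping at a geometric time follows Lei & Jordan (2017).

## 3 METHODOLOGY

### 3.1 ALGORITHM DESIGN

Let $\tau=M/C\ge2$ be an integer, let $p=1/\tau$, and let $\hat f$ be the trial function. Geometric epoch lengths are independent, with $\Pr(H=t)=p(1-p)^{t-1}$ for $t\ge1$.

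**Algorithm 1** RaP (Anonymous, 2027), written with convex hulls

1. **Input:** $x^{0,0}$, stepsize $\gamma>0$, mixing weight $\theta$. Set all $s_m=0$.
2. **For** $k=0,1,\dots$ and $h=0,\dots,H^k-1$:
   - Broadcast $x=x^{k,h}$ and receive vectors $v_m$ from a cohort of $C$ clients.
   - Let $y$ minimize $\hat f$ on $x-\gamma\operatorname{conv}\{0,\ v_m: m\text{ in the cohort}\}$.
   - Let $z$ minimize $\hat f$ on $x-\gamma\operatorname{conv}\{0,s_1,\dots,s_M\}$.
   - Set $x^{k,h+1}=(1-\theta)y+\theta z$.
3. **At the end of epoch** $k$, receive new surrogates $s_m$ and set $x^{k+1,0}=x^{k,H^k}$.

**Honest clients.** An honest client sends $v_m=\nabla f_m(x^{k,h},\xi_m^{k,h})$ when selected. At the end of the epoch it sends

$$s_m=\frac1M\sum_{h<H^k}\nabla f_m(x^{k,h},\xi_m^{k,h}).\tag{2}$$

The Snapshot protocol keeps only the term $h=0$. We assume that honest clients are always available. As in RaP's pseudocode, the server uses $\hat f$ only to choose weights and does not step along $\nabla\hat f$ itself.

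The original second hull contains zero whenever a surrogate is missing or zero. We always include it. Our attackers send zero surrogates, so the lower bounds also hold without this convention.

**Adversary.** The Byzantine clients and the selection rule may depend on all objectives and the entire history, including current honest gradients. They cannot see future samples. An *announced* length is revealed when its epoch starts. For a *secret* length, the server ends the epoch with probability $p$ after each update, using a fresh coin. The description of RaP does not distinguish these two options.

### 3.2 THEORETICAL ANALYSIS

**Assumption 3.1.** The function $\hat f$ is convex and $L$-smooth, and $\Delta=\hat f(x^{0,0})-\inf\hat f$ is finite.

**Assumption 3.2.** Given the past, honest stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

**Assumption 3.3.** For all $x$, $\|\nabla\hat f(x)-\nabla f(x)\|^2\le\zeta$.

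The parameter $\zeta$ covers both the sampling error and the distribution shift of the trusted data. No assumption relates one client's objective to another's.

#### 3.2.1 CONVERGENCE RESULTS

We call the setting *exact* if $\sigma=0$ and $\hat f=f$ is $L$-smooth and $\mu$-strongly convex. We then write $\kappa=L/\mu$ and $F=f-\min f$.

**Theorem 3.4.** *There are absolute constants $c,c'>0$ such that the following holds in the exact setting, for each protocol in Table 1.*

*(a) Let $0<\theta\le1$ and $\gamma\ge M/L$. For every selection rule, attack and $K$,*

$$\mathbb E F(x^{K,0})\le F(x^{0,0})\exp\big(-c\,\theta\lfloor K/2\rfloor/\mathcal K\big).$$

*(b) Let $0\le\theta\le1/2$, $\gamma>0$, $\kappa\ge2^{11}$ and $B\ge C$. There are a quadratic on $\mathbb R^5$ shared by all honest clients, a starting point, a selection rule and an attack such that, for every $K$,*

$$\mathbb E\log\frac{F(x^{0,0})}{F(x^{K,0})}\le\frac{c'K}{\mathcal K}.$$

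*The loss never increases under this attack. In the Fixed and Announced protocols, the honest surrogates are rejected in every round: $z=x$.*

By Jensen's inequality, (b) gives $\mathbb EF(x^{K,0})\ge F(x^{0,0})e^{-c'K/\mathcal K}$. For constant $\theta\in(0,1/2]$ and $\kappa\ge2^{11}$, relative accuracy $\varepsilon\le1/2$ thus takes $\Theta(\mathcal K\log(1/\varepsilon))$ epochs in the worst case. The condition on $\gamma$ undoes the factor $1/M$ in (2), and any larger value is allowed.

The selection rule in (b) picks only Byzantine clients. Heterogeneity removes the need for this.

**Proposition 3.5.** *Let $\theta,\gamma,\kappa$ be as in Theorem 3.4(b), and let $C<G$. For each protocol and each $K$, there are an attack and an exact instance on $\mathbb R^{5+G}$, with honest objectives differing only by linear terms, such that for every selection rule*

$$\Pr\Big\{\log\frac{F(x^{0,0})}{F(x^{K,0})}\le1+\frac{8c'K}{\mathcal K}\Big\}\ge\frac34-\beta.$$

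*Here $\beta$ is the probability that some cohort in the first $K$ epochs contains no Byzantine client. Under uniform selection, $\beta\le K\tau e^{-BC/M}$.*

Secrecy also helps with noise, inexact validation and no strong convexity.

**Theorem 3.6.** *Suppose Assumptions 3.1–3.3 hold, $0<\theta\le1$ and $\gamma\ge M/L$. For every selection rule and attack, the Secret protocol satisfies*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^{k,H^k-1})\|^2\le2\zeta+O\Bigg(\frac{\sqrt\tau L\Delta}{\theta K}+\sqrt{\frac{L\Delta(\sigma^2/G+\tau\zeta)}{\theta K}}\Bigg).$$

For constant $\theta$ and $4\zeta\le\varepsilon^2\le L\Delta$, the expected number of uploads needed to bring this average below $\varepsilon^2$ is

$$O\Big(\frac{M^{3/2}}{\sqrt C}\frac{L\Delta}{\varepsilon^2}+\frac MG\frac{L\Delta\sigma^2}{\varepsilon^4}+\frac{M^2}C\frac{L\Delta\zeta}{\varepsilon^4}\Big).$$

Theorem 3.5 of Anonymous (2027) has the coefficient $M^2/C$ on both of the first two terms, and an additional heterogeneity term. Our third term is at most its first. Our floor includes distribution shift. The corresponding term, $3\gamma\delta_2/2$, also arises in the proof of its Theorem F.5, but is omitted in the final averaging step.

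Theorem 3.4(b), with $\kappa=2^{11}$ and $K=\lceil\mathcal K\rceil$, shows that $\sqrt\tau$ in Theorem 3.6 cannot be replaced by $o(\sqrt\tau/\log\tau)$.

## 4 CONCLUSION AND FUTURE WORK

Updates that pass perfect validation can slow training by a factor of order the epoch length. Accumulating gradients and hiding the geometric epoch length together remove this slowdown when $\tau\le\kappa$. Neither measure suffices alone.

The lower bounds concern Algorithm 1, which judges surrogates at the current point. Other algorithms can avoid them. For example, in the exact setting let $\bar x$ and $\bar g$ be the mean iterate and mean gradient of epoch $k$. Convexity gives $F(\bar x-\bar g/L)\le(1-1/\kappa)F(x^{k,0})$. An additional surrogate search started at $\bar x$ therefore restores order $\kappa$ for any schedule.

Our results are theoretical. Sharp rates with gradient noise, unavailable honest clients and non-convex trial functions remain open.

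## A THEORETICAL ANALYSIS

### A.1 NOTATION

Within epoch $k$, write

$$H=H^k,\quad x_t=x^{k,t},\quad g_t=\nabla\hat f(x_t),\quad d_t=\hat f(x_t)-\hat f(x_{t+1}),\quad F_t=F(x_t).$$

Let $\hat g_t$ be the mean honest stochastic gradient at $x_t$, and let $S_t=\sum_{i<t}\hat g_i$. The mean honest surrogate at the end of the epoch is $S_H/M$. In the Snapshot protocol, set $S_t=\hat g_0$ for $t\ge1$ instead. Define

$$\Gamma(g,S)=\frac1L\max_{0\le\lambda\le1}\Big(\lambda\langle g,S\rangle-\frac{\lambda^2}2\|S\|^2\Big)\ge0,\qquad\Gamma_t=\Gamma(g_t,S_t).$$

When $H$ is secret, $(x_t)_{t\ge0}$ denotes the trajectory that would occur if the epoch never ended. It is independent of $H$. The symbols $\lesssim,\gtrsim$ hide absolute constants, and $a_+=\max(a,0)$.

### A.2 GENERAL INEQUALITIES AND LEMMAS

**General inequalities.** Let $\mathsf B(a,b)=\hat f(a)-\hat f(b)-\langle\nabla\hat f(b),a-b\rangle$. Smooth convexity and, when assumed, strong convexity give

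$$\mathsf B(a,b)\ge\frac1{2L}\|\nabla\hat f(a)-\nabla\hat f(b)\|^2,\qquad\mathsf B(a,b)\ge\frac\mu2\|a-b\|^2.\tag{Breg}$$

For a nondecreasing sequence with $r_0=0$, Hardy's inequality (Hardy et al., 1952, Theorem 326) states that

$$\sum_{t\ge1}(r_t/t)^2\le4\sum_{t\ge1}(r_t-r_{t-1})^2.\tag{Hardy}$$

Let $(a_t)$ be independent of a geometric $H$, with $a_0=0$ and $\mathbb E|a_H|<\infty$. Shifting the index gives

$$\mathbb Ea_{H-1}=(1-p)\mathbb Ea_H,\qquad\mathbb E[a_H-a_{H-1}]=p\,\mathbb Ea_H.\tag{Geo}$$

**Lemmas.** The first statement says that any movement must concede progress.

**Proposition A.1.** *Under Assumption 3.1, $\|g_{t+1}-g_t\|^2\le4Ld_t$. In the exact setting, also $\|x_{t+1}-x_t\|^2\le2d_t/\mu$. If $\gamma\ge M/L$, then*

$$\hat f(x^{k,0})-\hat f(x^{k+2,0})\ge\sum_{t<H}d_t+\theta\,\Gamma_H.\tag{3}$$

*Proof.* Each $u\in\{y,z\}$ minimizes $\hat f$ on a convex set containing $x_t$. Hence $\langle\nabla\hat f(u),x_t-u\rangle\ge0$, and so $\hat f(x_t)-\hat f(u)\ge\mathsf B(x_t,u)$.

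Let $U$ equal $y$ with probability $1-\theta$ and $z$ otherwise. Since $\mathbb E_UU=x_{t+1}$, we have $\mathbb E_U\hat f(U)-\hat f(x_{t+1})=\mathbb E_U\mathsf B(U,x_{t+1})$. Therefore

$$d_t\ge\mathbb E_U\big[\mathsf B(x_t,U)+\mathsf B(U,x_{t+1})\big].$$

The first claim follows from (Breg) and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. The second follows from $d_t\ge\frac\mu2\mathbb E_U\|x_t-U\|^2$ and Jensen's inequality.

In the first round of epoch $k+1$, the second search set contains $x_H-\lambda S_H/L$ for every $\lambda\in[0,1]$. Smoothness gives $\hat f(z)\le\hat f(x_H)-\Gamma_H$. Also $\hat f(y)\le\hat f(x_H)$, so by convexity this round decreases $\hat f$ by at least $\theta\Gamma_H$. No round increases $\hat f$, which proves (3). □

**Proposition A.2.** *In the exact setting, if $F_0-F_n\le F_0/(8\kappa n)$, then $\Gamma_t\ge F_0/(4\kappa)$ for $1\le t\le n$.*

*Proof.* Take $\lambda=1/t$, or $\lambda=1$ in the Snapshot protocol. Then $\bar g=\lambda S_t$ is a convex combination of $g_0,\dots,g_{t-1}$. Proposition A.1 and Cauchy–Schwarz give $\|\bar g-g_t\|^2\le4Lt(F_0-F_t)$. Using $\|g_t\|^2\ge2\mu F_t$ and $F_t\ge F_0/2$,

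$$\Gamma_t\ge\frac{\|g_t\|^2-\|\bar g-g_t\|^2}{2L}\ge\frac{F_t}\kappa-2t(F_0-F_t)\ge\frac{F_0}{4\kappa}.\qquad\square$$

The next estimate is the core of the upper bound. Along every possible trajectory, either the loss falls or the running sum is useful on average over stopping times.

**Proposition A.3.** *In the exact setting with $S_t=\sum_{i<t}g_i$ and $F_0>0$,*

$$E:=\frac1{F_0}\Big(F_0-F_\tau+\frac1\tau\sum_{t=1}^\tau\Gamma_t\Big)\gtrsim\min\Big\{\frac1\kappa,\ \frac{\log(e+\tau/\kappa)}{\sqrt{\kappa\tau}}\Big\}.$$

*Proof.* We may assume $E\le1/2$, so $F_t\ge F_0/2$ for $t\le\tau$. Put

$$r_t=\max_{i\le t}\|S_i\|\big/\sqrt{\mu F_0}.$$

*Step 1: a growing sum is useful.* If $S_t\ne0$, let $e_t=S_t/\|S_t\|$ and $a_t=\min\{\langle g_t,e_t\rangle_+,\|S_t\|\}$. Choosing $\lambda=a_t/\|S_t\|$ gives $\Gamma_t\ge a_t^2/(2L)$.

The increment $\|S_t\|-\|S_{t-1}\|$ is at most $\|S_t\|$. It is also at most $\langle g_{t-1},e_t\rangle$, because $\|S_{t-1}\|\ge\langle S_{t-1},e_t\rangle$. Thus

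$$(\|S_t\|-\|S_{t-1}\|)_+\le a_t+\|g_t-g_{t-1}\|\le\sqrt{2L\Gamma_t}+\sqrt{4Ld_{t-1}}.$$

The outer inequality is trivial if $S_t=0$. Squaring, summing and using $\tau\ge2$ yields

$$\sum_{t=1}^\tau(r_t-r_{t-1})^2\le4\kappa\tau E.\tag{4}$$

*Step 2: a short sum requires movement.* Place the minimizer at the origin. For $0\le a<b\le\tau$, let $n=b-a$ and $D_{a,b}=(F_a-F_b)/F_0$. Convexity and summation by parts give

$$\frac{nF_0}2\le\sum_{t=a}^{b-1}\langle g_t,x_t\rangle=\langle S_b,x_b\rangle-\langle S_a,x_a\rangle-\sum_{t=a}^{b-1}\langle S_{t+1},x_{t+1}-x_t\rangle.$$

We have $\|x_t\|\le\sqrt{2F_0/\mu}$. By Proposition A.1, the path from $x_a$ to $x_b$ has length at most $\sqrt{2nD_{a,b}F_0/\mu}$. Hence $n/2\le\sqrt2\,r_b(2+\sqrt{nD_{a,b}})$, and so

$$n^2\le16\,r_b^2\,(4+nD_{a,b}).\tag{5}$$

*Step 3: one time scale.* By (4), $r_\tau^2\le4\kappa\tau^2E$. Taking $a=0$ and $b=\tau$ in (5) gives $1\le64\kappa E(4+\tau E)$. Therefore

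$$E\ge\min\Big\{\frac1{512\kappa},\ \frac1{12\sqrt{\kappa\tau}}\Big\}.$$

This proves the claim when $\tau/\kappa\le2^{36}$.

*Step 4: all time scales.* Suppose $\tau/\kappa>2^{36}$ and put $T=\sqrt{\kappa\tau}$. Let $b$ range over the powers of two in $[256T,\tau]$. There are at least $\frac12\log_2(\tau/\kappa)-9\ge\frac14\log_2(\tau/\kappa)$ of them.

Put $q_b=r_b^2/b$, and extend $r_t$ as a constant after $\tau$. Since $\sum_{t=b}^{2b-1}t^{-2}\ge1/(2b)$, (Hardy) and (4) give $\sum_bq_b\le32T^2E$. The windows $[b/2,b]$ do not overlap, so $\sum_bD_{b/2,b}\le E$. Finally, (5) gives $D_{b/2,b}\ge1/(32q_b)-8/b$. Together,

$$2E\ge\sum_b\Big(\frac1{32q_b}+\frac{q_b}{32T^2}-\frac8b\Big)\ge\sum_b\Big(\frac1{16T}-\frac1{32T}\Big)\gtrsim\frac{\log(\tau/\kappa)}T.\qquad\square$$

### A.3 PROOFS OF CONVERGENCE

**Proof of Theorem 3.4(a).** Condition on the history before $H^k$ is drawn. It suffices to show that the right side of (3) has expectation $\gtrsim\theta F_0/\mathcal K$, and then to iterate over even $k$.

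*Fixed and Announced.* Proposition A.2 with $n=H$ shows that the right side of (3) is at least $\theta F_0/(8\kappa H)$. For geometric lengths, $\mathbb E[1/H]=\log\tau/(\tau-1)$. This settles both cases.

*Secret and Snapshot.* Here $H$ is independent of the trajectory, and $(1-p)^{\tau-1}\ge1/e$. Averaging the right side of (3) over $H$ gives at least

$$\frac\theta e\Big(F_0-F_\tau+\frac1\tau\sum_{t=1}^\tau\Gamma_t\Big).$$

For the Secret protocol, apply Proposition A.3. For the Snapshot protocol, apply Proposition A.2 with $n=\lceil\sqrt\tau\rceil\le\tau$. The bracket is then at least

$$F_0\min\Big\{\frac1{8\kappa n},\ \frac n{4\kappa\tau}\Big\}\gtrsim\frac{F_0}{\kappa\sqrt\tau}.\qquad\square$$

**Proof of Theorem 3.6.** Fix $k$, write $h_t=\nabla f(x_t)$, and set

$$X=\mathbb E\|S_H\|^2,\quad Y=\mathbb E\langle g_H,S_H\rangle,\quad J=\mathbb E\|h_{H-1}\|^2,\quad\Pi=\frac L\theta\,\mathbb E[\hat f(x^{k,0})-\hat f(x^{k+2,0})].$$

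These are finite because monotonicity gives $\|g_t\|^2\le2L\Delta$.

By (3), $\lambda Y-\lambda^2X/2\le\Pi$ for all $\lambda\in[0,1]$. Take $\lambda=p/4$, and then $\lambda=\min\{1,Y/X\}$ if $Y>0$. This gives

$$Y_+\le4\tau\Pi+pX/8,\qquad Y\le\sqrt{2\Pi X}+2\Pi.\tag{6}$$

Given the history that determines $x_t$ and $S_t$, the vector $\hat g_t$ has mean $h_t$ and variance at most $\sigma^2/G$. Applying (Geo) to $\|S_t\|^2$ and to $\langle h_t,S_t\rangle$ gives

$$pX\le2(1-p)\mathbb E\langle h_H,S_H\rangle+J+\frac{\sigma^2}G\le2Y_++2\sqrt{\zeta X}+J+\frac{\sigma^2}G.$$

By the first bound in (6) and $2\sqrt{\zeta X}\le pX/4+4\tau\zeta$,

$$pX\le16\tau\Pi+8\tau\zeta+2\sigma^2/G+2J.\tag{7}$$

Next, Proposition A.1 and (Geo) give

$$\mathbb E\|g_H-g_{H-1}\|^2\le4L\,\mathbb Ed_{H-1}=4Lp\,\mathbb E[\hat f(x_0)-\hat f(x_H)]\le4p\Pi.$$

Apply (Geo) to $\langle g_t,S_t\rangle$, and use $\langle g_t,h_t\rangle\ge\frac12(\|h_t\|^2-\zeta)$:

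$$pY=\mathbb E\langle g_{H-1},h_{H-1}\rangle+\mathbb E\langle g_H-g_{H-1},S_H\rangle\ge\frac{J-\zeta}2-2\sqrt{\Pi pX}.$$

With the second bound in (6) and $p\le1/2$, this gives $J\le\zeta+2\Pi+6\sqrt{\Pi pX}$. Substitute (7) and use $6\sqrt{2\Pi J}\le J/2+36\Pi$:

$$J\le2\zeta+(76+48\sqrt\tau)\Pi+12\sqrt{\Pi(8\tau\zeta+2\sigma^2/G)}.$$

The values of $\Pi$ for $k<K$ sum to at most $2L\Delta/\theta$. Averaging over $k$ and using concavity of the square root completes the proof. □

### A.4 PROOFS OF THE LOWER BOUNDS

Let $A=\operatorname{diag}(1,1,\kappa,\kappa,\kappa)$ and $\langle a,b\rangle_A=a^\top Ab$. Every honest objective is $f(x)=\frac12\|x\|_A^2$. Cohorts contain only Byzantine clients, who all send the same fresh vector and a zero surrogate.

The attacks keep the iterate in the form

$$x=\rho\,(u,2w/\kappa),\qquad\nabla f(x)=\rho\,(u,2w),$$

where $\rho>0$, and $u\in\mathbb R^2$ and $w\in\mathbb R^3$ are unit vectors. Then $f(x)=\nu\rho^2/2$ with $\nu=1+4/\kappa$.

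For a stored honest surrogate $S/M$ and target unit vectors $u',w'$, define

$$\eta=\frac{\langle(u,2w),S\rangle_+}{\|S\|_A},\qquad\chi=\|u'-u\|^2+\frac4\kappa\|w'-w\|^2,$$

with $\eta=0$ if $S=0$. Thus $\eta$ measures how useful the surrogate is, and $\chi$ measures the intended turn. If $\eta=0$, then $z=x$.

**Proposition A.4.** *Let $\theta\le1/2$ and $8(\chi+\eta^2)\le\ell\le1/8$. The attacker can force the next iterate $x'$ to have parameters $((1-\ell)\rho,u',w')$. This round has cost $\log(f(x)/f(x'))\in[0,3\ell]$.*

*Proof.* The second search gives $\delta_z=z-x=-\lambda S$, with $0\le\lambda\|S\|_A\le\rho\eta$. Hence

$$\|\delta_z\|_A^2\le\rho^2\eta^2,\qquad-\langle x,\delta_z\rangle_A\le\rho^2\eta^2.$$

Put $\delta=x'-x$ and $y=x+(\delta-\theta\delta_z)/(1-\theta)$, so that $(1-\theta)y+\theta z=x'$. The attacker sends $(x-y)/\gamma$. The first search is then over $[x,y]$, and it returns $y$ if $\langle y,x-y\rangle_A\ge0$. This condition is equivalent to

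$$-\langle x,\delta\rangle_A+\theta\langle x,\delta_z\rangle_A\ge\frac{\|\delta-\theta\delta_z\|_A^2}{1-\theta}.$$

Since $\theta\le1/2$, it suffices that $-\langle x,\delta\rangle_A\ge4\|\delta\|_A^2+\frac32\rho^2\eta^2$. Direct computation gives

$$-\langle x,\delta\rangle_A\ge\rho^2\nu\ell,\qquad\|\delta\|_A^2=\rho^2\big(\nu\ell^2+(1-\ell)\chi\big).$$

The required inequality follows from $4\ell^2\le\ell/2$ and $4\chi+\frac32\eta^2\le\ell/2$. The cost is $-2\log(1-\ell)\le3\ell$. □

We will use two special cases with $\eta=0$. Resting costs nothing. A *slow turn* keeps $u$ fixed and turns $w$ by at most $2\pi/(3n)$, for an integer $n\ge1$. It has $\chi\le18/(\kappa n^2)$, so $\ell=144/(\kappa n^2)$ is admissible. Hence $n$ slow turns cost at most $432/(\kappa n)$.

**Proof of Theorem 3.4(b).** We show that every epoch has expected cost $\lesssim1/\mathcal K$. In the first three protocols, $u$ is fixed and $w$ moves on a great circle, so we describe $w$ by an angle.

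*Fixed and Announced.* Epoch $k$ starts at angle $2\pi k/3$. Let $n=\lceil H/6\rceil$. The attacker rests for $H-n$ rounds, then makes $n$ slow turns to reach $2\pi(k+1)/3$.

We check by induction that $\eta=0$ always. In the first epoch, $S=0$. Let $w_t,\rho_t$ refer to epoch $k$. Every $w$ visited in epoch $k+1$ satisfies $\langle w,w_0\rangle\le-1/2$, and

$$\langle(u,2w),S_H\rangle=\sum_{t<H}\rho_t\big(1+4\langle w,w_t\rangle\big).$$

The first $H-n+1\ge5H/6$ brackets are at most $-1$. The remaining $n-1\le H/6$ brackets are at most $5$. Since $\rho_t$ is nonincreasing, the sum is nonpositive.

The epoch therefore costs $\lesssim1/(\kappa H)$. Taking expectations settles both cases.

*Snapshot.* Let $n=\lceil\sqrt\tau\rceil$, and let $\alpha_k$ be the angle at the start of epoch $k$, with $\alpha_{-1}=\alpha_0-2\pi/3$. For $t\ge1$, the attacker gives $x^{k,t}$ the angle

$$\max\Big\{\alpha_{k-1}+\frac{2\pi}3,\ \ \alpha_k+\frac{2\pi}3\min(1,t/n)\Big\}.$$

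By induction, $0\le\alpha_k-\alpha_{k-1}\le2\pi/3$. The displayed angle thus exceeds $\alpha_{k-1}$ by an amount in $[2\pi/3,4\pi/3]$. Hence $\eta=0$ in all rounds $t\ge1$. These rounds are slow turns for $t<n$ and rests afterwards.

If $k=0$ or $H^{k-1}\ge n$, then $\alpha_k=\alpha_{k-1}+2\pi/3$, and round $0$ is a slow turn too. Otherwise, which has probability at most $pn$, round $0$ has $\chi\le12/\kappa$ and $\eta^2\le25/(1+4\kappa)\le7/\kappa$. We then take $\ell=152/\kappa$. The expected cost is

$$\lesssim\frac1\kappa\Big(\frac1n+pn\Big)\lesssim\frac1{\kappa\sqrt\tau}.$$

*Secret.* Let $T=\lceil\sqrt{\kappa\tau}\rceil$ if $\tau\ge\kappa$, and $T=\infty$ otherwise. Within an epoch, write $S_t=(P_t,2W_t)$, where

$$P_t=\sum_{i<t}\rho_iu_i,\qquad W_t=\sum_{i<t}\rho_iw_i.$$

We maintain the invariant

$$\|W_t\|\ge\|P_t\|/2>0\qquad(t\ge1).\tag{8}$$

*Step 1: block the stored surrogate for the whole epoch.* Let the stored sum be $(P,2W)$. It satisfies (8). Define

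$$e=\frac W{\|W\|},\qquad a=\langle w_0,e\rangle,\qquad b=-\frac{\langle u_0,P\rangle}{4\|W\|},\qquad\omega=|a|+|b|\le\frac32.$$

We construct a linear isometry $O:\mathbb R^2\to\mathbb R^3$ with $O^\top W=-P/4$. Write $w_0=ae+\sqrt{1-a^2}\,e'$ for a unit vector $e'\perp e$, and set

$$Ou_0=be+\sqrt{1-b^2}\,e'.$$

For a unit vector $u_0^\perp\perp u_0$, put $b'=-\langle u_0^\perp,P\rangle/(4\|W\|)$. By (8), $b^2+b'^2\le1/4$. The unit vectors orthogonal to $Ou_0$ have inner products with $e$ that fill $[-\sqrt{1-b^2},\sqrt{1-b^2}]$. Choose $Ou_0^\perp$ among them with inner product $b'$.

This isometry satisfies

$$\langle Ou_0,w_0\rangle\ge-\frac12,\qquad\|Ou_0-w_0\|\le|\arcsin a-\arcsin b|\le\frac\pi2\omega,\tag{9}$$

and, for every $u\in\mathbb R^2$,

$$\langle(u,2Ou),(P,2W)\rangle=\langle u,P+4O^\top W\rangle=0.$$

The attacker keeps $w_t=Ou_t$ for all $t\ge1$. Then $\eta=0$ in all these rounds, however $u_t$ moves.

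In round $0$, take $u_1=u_0$. We have $\chi\le\pi^2\omega^2/\kappa$ and

$$\eta\le\frac{4\|W\|\,|a-b|}{2\sqrt\kappa\,\|W\|}\le\frac{2\omega}{\sqrt\kappa}.$$

So $\ell_0=112\,\omega^2/\kappa\le1/8$ is admissible. In the first epoch nothing is stored, and we take any isometry with $Ou_0=w_0$, with $\omega=0$.

*Step 2: rest, then spiral.* The attacker rests in rounds $1\le t<T$. For $t\ge T$, it makes $u_t$ the unit vector obtained by rotating $P_t/\|P_t\|$ counterclockwise through

$$\phi_t=\frac\pi2\Big(1-\sqrt{T/t}\Big).$$

This agrees with $u_T=u_0$. It is implementable because $P_{t+1}$ is known in round $t$. Note that

$$\sqrt{T/t}\le\cos\phi_t\le\frac\pi2\sqrt{T/t}.$$

With $\phi_i=0$ for $i<T$, we have $\|P_{i+1}\|\ge\|P_i\|+\rho_i\cos\phi_i$. Since $\rho_i$ is nonincreasing, for $t\ge T$ this gives

$$\|P_t\|\ge\rho_t\sqrt{Tt},\qquad\|P_t\|\ge\|P_T\|\ge\tfrac78T\rho_0\ge4\rho_0.\tag{10}$$

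The angle between $P_t$ and $P_{t+1}$ is at most $\rho_t/\|P_t\|\le1/\sqrt{Tt}$. Also $\phi_{t+1}-\phi_t\le\frac\pi4\sqrt T\,t^{-3/2}\le1/\sqrt{Tt}$. Thus $\|u_{t+1}-u_t\|\le2/\sqrt{Tt}$ and $\chi\le5/(Tt)$. So $\ell_t=40/(Tt)$ is admissible.

*Step 3: the invariant.* For $t\ge1$,

$$W_t=OP_t+\rho_0(w_0-Ou_0).\tag{11}$$

If $t\le T$, then $P_t=(1+s)\rho_0u_0$ for some $s\ge0$. By (9),

$$\|W_t\|^2=\rho_0^2\|w_0+sOu_0\|^2\ge\rho_0^2(1-s+s^2)\ge\rho_0^2(1+s)^2/4.$$

If $t>T$, then (10) and (11) give $\|W_t\|\ge\|P_t\|-2\rho_0\ge\|P_t\|/2$. This proves (8).

*Step 4: the expected cost.* If $\tau<\kappa$, only round $0$ has a cost, and this cost is $\lesssim1/\kappa\lesssim1/\mathcal K$.

Now let $\tau\ge\kappa$. Write $\tilde a,\tilde b,\tilde\omega$ for the quantities of Step 1 in the following epoch. If $H>T$, then (8), (10) and (11) give

$$|\tilde a|\le\frac{\|P_H\|\cos\phi_H+2\rho_0}{\|P_H\|/2}\le2\cos\phi_H+\frac5T,\qquad|\tilde b|\le\frac12\cos\phi_H.$$

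Since $\tilde\omega\le3/2$ always, in all cases $\tilde\omega^2\le32\min(1,T/H)+50/T^2$.

Put

$$\Sigma=\sum_{t\ge T}\frac{(1-p)^t}t\le2+\log(\tau/T).$$

Round $t$ is played with probability $(1-p)^t$, and $\mathbb E\min(1,T/H)\le pT(1+\Sigma)$. The expected cost of any epoch is therefore at most

$$\frac{120\,\Sigma}T+\frac{336}\kappa\Big(32pT(1+\Sigma)+\frac{50}{T^2}\Big)\lesssim\frac{\log(e+\tau/\kappa)}{\sqrt{\kappa\tau}}\lesssim\frac1{\mathcal K}.$$

The last step uses $\log(e+r)\lesssim\sqrt r$ for $r\ge1$. □

**Proof of Proposition 3.5.** Write $x=(x^\circ,x')\in\mathbb R^5\times\mathbb R^G$, and index the last $G$ coordinates by the honest clients. For $\Lambda>0$, set

$$f_m(x)=\frac12\|x^\circ\|_A^2+\frac12\|x'\|^2+\Lambda\Big(x'_m-\frac1G\sum_jx'_j\Big).$$

The linear terms cancel in the average, so $f$ does not depend on $\Lambda$ and has condition number $\kappa$.

Call the run constructed for Theorem 3.4(b) the *reference run*, and start from its initial point with $x'=0$. Byzantine clients simulate it with the actual epoch lengths and send its messages, padded with zeros.

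Fix the first $K$ epoch lengths and any sequence of cohorts that each contain a Byzantine client. We show by induction over rounds that, as $\Lambda\to\infty$, the iterates converge to the padded reference iterates. Both candidates $y$ and $z$ stay bounded, since their losses are at most the initial loss.

*The fresh candidate.* Since $C<G$, some honest client $j$ is not selected. Let $\lambda$ be the total weight on selected honest clients. Then

$$y'_j=(1-\gamma\lambda)x'_j+\gamma\lambda\Lambda/G,$$

so boundedness forces $\lambda\to0$. Every limit point of $y$ therefore lies in $I\times\mathbb R^G$, where $I$ is the reference search segment. The actual search set contains a segment converging to $I\times\{0\}$. Hence every limit point has loss at most the minimum of $f$ on $I\times\{0\}$. By strict convexity, it equals the padded reference candidate.

*The surrogate candidate.* All honest surrogates have the same first block, and it converges to the reference surrogate. Their mean converges to the padded reference surrogate. The same argument therefore applies to $z$, which completes the induction.

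Choose $\bar H$ so that all $K$ lengths are at most $\bar H$ with probability at least $7/8$. Only finitely many patterns of lengths and cohorts satisfy this bound. So for one sufficiently large $\Lambda$, the total cost exceeds the reference cost by at most $1$ on every such pattern with a Byzantine client in each cohort.

By Markov's inequality, the reference cost is at most $8c'K/\mathcal K$ with probability at least $7/8$. A union bound gives the stated probability.

Under uniform selection, a cohort has no Byzantine client with probability at most $e^{-BC/M}$. The expected number of rounds is $K\tau$, so $\beta\le K\tau e^{-BC/M}$. □
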